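# Learning Degrees of Belief in Relational Domains: A Short Proof by Query Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract** An agent that learns the probabilities of relational queries must make few mistakes and answer quickly. Koriche (2008) showed that an exponentiated gradient learner does both on every query language of bounded cluster-width. His proof computes a vertex cover, uses it as a backdoor, and compiles the simplified knowledge bases into labeled trees. We replace these constructions with one observation: in any nonempty connected list of queries from a language of width $k$, some query decides all the others, except for a group involving at most $k+1$ ground atoms in total. Removing such queries one at a time evaluates the knowledge base. This gives a self-contained proof of the full result, with the same mistake bound and a smaller running time bound. We also show that the mere existence of an efficient learner follows from rote learning.

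**Keywords** Learning to reason · Mistake bounds · Weighted model counting · Cluster-width · Elimination orderings

## 1 Introduction

With $d$ ground atoms, an uncertain environment has $2^d$ possible states, far too many for an agent to weigh one by one. The *learning to reason* (L2R) approach of Khardon & Roth (1997) asks for less than a complete model: the agent has to perform well only on a given language of queries.

Koriche (2008) applied this approach to relational probabilities. His main result is that the algorithm EG-L2R learns efficiently on every language of cluster-width at most $k$ (his Corollary 3). It has two quantitative parts, his Theorems 1 and 5. First, in an environment $\mathcal P$ and with tolerance $\gamma$, the algorithm makes at most

$$\frac{\ln 2}{2\gamma}\big(d-H(\mathcal P)\big)$$

mistakes. Second, after $m$ mistakes on queries of size at most $n$, it evaluates a query in time

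$$O\big(1.273^k+dk+2^k(d^2m+dm^2n^2)\big).$$

The first part is a standard potential argument. Nearly all the work lies in the second, which rests on six lemmas, two propositions, two intermediate theorems and the vertex cover algorithm of Chen et al. (2005).

In this study we obtain the stronger bound $O(dn+2^kdm^2)$ from two short lemmas. The idea is to remove the queries of the knowledge base one at a time, and to record the change in total weight. For a suitably chosen query, this change is a sum of at most $2^{k+1}$ explicit terms. A greedy rule finds such a query without knowing $k$ or any vertex cover.

Sections 2 and 3 fix the setting, and section 4 describes the learner. Section 5 contains the elimination argument, followed by a refinement for cluster languages and an independent proof of learnability by rote. Earlier work is discussed in section 6, and section 7 concludes. The mistake bound is proved in the Appendix.

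## 2 Relational Probabilistic Reasoning

Fix a finite, possibly many-sorted, vocabulary of relation symbols and constants. Let $\mathcal H$ be its set of ground atoms, and let $d=|\mathcal H|\ge1$. An *interpretation* is a subset $I$ of $\mathcal H$, and quantifiers range over the constants of the appropriate sort. For a sentence $F$, let $\phi_F(I)$ be $1$ if $I\models F$ and $0$ otherwise.

An *environment* is a distribution $\mathcal P$ on interpretations. We write

$$\mathbf{Pr}_{\mathcal P}(F)=\sum_{I\models F}\mathcal P(I),\qquad H(\mathcal P)=-\sum_I\mathcal P(I)\log_2\mathcal P(I).$$

The *size* of $F$ counts its occurrences of relation symbols, constants and variables. The *atoms of* $F$ are the ground instances of its atomic subformulas, and they form the set $\mathcal H(F)$. Two sentences *overlap* if they share an atom, *match* if one entails the other, and *clash* if they have no common model.

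## 3 The Learning to Reason Framework

A *query language* is a set $\mathcal Q$ of sentences. Fix a tolerance $\gamma\in(0,1]$. In each trial an adversary picks $Q\in\mathcal Q$, and the agent announces an estimate $\hat y$ of $y=\mathbf{Pr}_{\mathcal P}(Q)$. If $(y-\hat y)^2>\gamma$, the trial is a *mistake* and $y$ is revealed.

**Definition 1** An algorithm is an *efficient mistake-bound L2R algorithm* if its number of mistakes is polynomially bounded in $d$ and $1/\gamma$, and it answers a query of size $n$ in time polynomial in $n$, $d$ and $1/\gamma$.

As is implicit in Koriche (2008), operations on real numbers have unit cost.

## 4 Exponentiated Gradient Learning

A *knowledge base* $KB$ is a finite list of pairs $(F,w)$, where $F$ is a query and $w>0$. Repetitions are allowed, and $KB+(F,w)$ is the list with one entry appended. Define

$$W_{KB}(I)=\prod_{(F,w)\in KB}w^{\phi_F(I)},\qquad \|KB\|=\sum_I W_{KB}(I),\qquad \mathbf{Pr}_{KB}(Q)=\frac{\sum_{I\models Q}W_{KB}(I)}{\|KB\|}.$$

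The empty list has weight $2^d$. Since $w^{\phi_F}=1+(w-1)\phi_F$, we have

$$\|KB+(F,w)\|=\|KB\|+(w-1)\sum_{I\models F}W_{KB}(I)=\|KB\|\,\big(1+(w-1)\mathbf{Pr}_{KB}(F)\big).\tag{1}$$

This identity underlies both the mistake bound and the evaluation procedure.

**Fig. 1** The EG-L2R algorithm with learning rate 4

> **Initialization:** let $KB$ be empty
>
> **Trials:** on query $Q$, announce $\hat y=\mathbf{Pr}_{KB}(Q)$; after a mistake, append $(Q,e^{4(y-\hat y)})$ to $KB$

Figure 1 is Koriche's indirect algorithm, without its inert entry $(\top,1)$. His direct algorithm applies the same multipliers to an explicit, initially uniform vector, and normalizes after each update. That vector is always $W_{KB}/\|KB\|$, so the two versions make the same predictions.

**Theorem 1** *For every environment $\mathcal P$ and every query language, EG-L2R makes at most $\frac{\ln2}{2\gamma}\big(d-H(\mathcal P)\big)$ mistakes.*

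## 5 Tractable Query Languages

### 5.1 Decomposable Queries

A *quantified literal* is a sentence $\forall\bar x\,\mathsf R(\bar t)$ or $\exists\bar x\,\mathsf R(\bar t)$, or the negation of one, where $\bar x$ may be empty. A *decomposable query* is a conjunction of quantified literals, no two of which overlap. From now on all queries are decomposable.

Once grounded, a quantified literal is a single clause or a conjunction of unit clauses. A query thus becomes a set of clauses in which *no atom occurs twice*. For a query of size $n$, this ground form is obtained in $O(dn)$ time by comparing each literal with each ground atom. We ground each query on arrival and identify it with its ground form.

A query with no clause, or with an empty clause, is a truth constant. It is answered at once and without error, so we discard such queries from the language.

**Lemma 1** *For queries $F$ and $G$, each of the following takes $O(d)$ time.*

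*(a) Testing $F\models G$, which holds exactly when every clause of $G$ contains a clause of $F$.*

*(b) Testing whether $F$ and $G$ clash.*

*(c) Counting the models of $F$ that extend a given truth assignment to a set $U\subseteq\mathcal H$.*

*Proof* (a) The condition is clearly sufficient. Conversely, suppose that a clause $C$ of $G$ contains no clause of $F$. Make $C$ false, and in each clause of $F$ make some literal outside $C$ true. No atom occurs twice in $F$ or twice in $C$, so these choices are consistent, and $F\not\models G$. For the test, label each literal of $G$ by its clause, and scan $F$ for clauses whose literals all carry the same label.

(b) In $F\wedge G$, repeatedly make the literal of a unit clause true, deleting satisfied clauses and false literals. This preserves satisfiability, and takes $O(d)$ time because each atom occurs at most twice. If an empty clause appears, the queries clash. Otherwise every remaining clause has at least two atoms, so any $r$ clauses together have at least $r$ atoms. This is the condition under which Hall's theorem (1935) gives the clauses distinct representative atoms. Setting each representative so as to satisfy its clause yields a common model.

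(c) The clauses have disjoint atoms, so the count is $2^{d-|U|}\prod_C(1-2^{-r_C})$. Here $C$ ranges over the clauses not already satisfied by the assignment, and $r_C$ is the number of atoms of $C$ outside $U$. □

### 5.2 Languages of Bounded Cluster-Width

Two queries are *connected in* $\mathcal Q$ if they are linked by a sequence of queries of $\mathcal Q$ in which consecutive members overlap.

**Definition 2** (Koriche, 2008) An *obstruction* is a pair of queries that are connected in $\mathcal Q$ but neither match nor clash. Two distinct atoms $A,A'$ are *adjacent* if $A\in\mathcal H(F)$ and $A'\in\mathcal H(G)$ for some obstruction $\{F,G\}$. A *cover* is a set of atoms that meets every adjacent pair. The *cluster-width* of $\mathcal Q$ is the least size of a cover.

Allowing an atom to be adjacent to itself can only increase the width, so our results also hold under that reading of the definition.

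Say that $F$ *decides* $G$ if $F\models G$ or $F\models\neg G$. For a knowledge base $K$, let $U_K(F)$ be the union of the sets $\mathcal H(G)$ over all queries $G$ of $K$ that $F$ does not decide. The following observation is the key to the proof.

**Lemma 2** *Let $\mathcal Q$ have cluster-width at most $k$, and let $K$ be a nonempty knowledge base whose queries are pairwise connected in $\mathcal Q$. Then $|U_K(F)|\le k+1$ for some query $F$ of $K$.*

*Proof* Let $\mathcal B$ be a cover of size at most $k$. If all atoms of $K$ lie in $\mathcal B$, any $F$ will do. Otherwise, among the queries of $K$ having an atom outside $\mathcal B$, take $F$ with the fewest models, and fix $A\in\mathcal H(F)\setminus\mathcal B$.

Suppose that a query $G$ of $K$ is not decided by $F$ and has an atom outside $\mathcal B$. It has at least as many models as $F$ and is not equivalent to $F$, so $G\not\models F$. Hence $\{F,G\}$ is an obstruction. Every atom of $G$ other than $A$ is then adjacent to $A$, and so lies in $\mathcal B$. Therefore $U_K(F)\subseteq\mathcal B\cup\{A\}$. □

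**Fig. 2** The elimination procedure

> **Input:** a knowledge base $K$ whose queries are pairwise connected in $\mathcal Q$
>
> Set $z=2^d$. While $K$ is nonempty:
>
> 1. choose an entry $(F,w)$ for which $U=U_K(F)$ has least size;
> 2. remove this entry from $K$;
> 3. add $(w-1)\sum_{I\models F}W_K(I)$ to $z$.
>
> **Output:** $z$

By (1), each round adds to $z$ the weight of $K$ before the removal minus its weight afterwards. These differences telescope, so the output is the weight of the input.

**Theorem 2** *Let $\mathcal Q$ have cluster-width at most $k$, and let $KB$ have at most $m$ entries, where $m\ge1$, with queries from $\mathcal Q$. For any $Q\in\mathcal Q$ of size $n$, the value $\mathbf{Pr}_{KB}(Q)$ can be computed in $O(dn+2^kdm^2)$ time.*

*Proof* Ground $Q$. By (1),

$$\mathbf{Pr}_{KB}(Q)=\frac{\|KB+(Q,2)\|}{\|KB\|}-1,$$

so it suffices to compute the weight of a knowledge base $K$ with at most $m+1$ entries. Split $K$ into its connected components $K_i$ under overlap, in $O(dm^2)$ time. The functions $W_{K_i}$ depend on disjoint sets of atoms, so $2^{-d}\|K\|=\prod_i\big(2^{-d}\|K_i\|\big)$. Run Figure 2 on each component. This takes at most $m+1$ rounds in all.

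Removing entries leaves the others connected *in $\mathcal Q$*, so Lemma 2 gives $|U|\le k+1$ in every round. To compute the sum in step 3, group the models of $F$ by their truth values on $U$. Each remaining query is constant on each group, since it is either decided by $F$ or has all its atoms in $U$. By Lemma 1, the common weight of a group is found in $O(dm)$ time, and its cardinality in $O(d)$ time. Thus step 3 costs $O(2^kdm)$.

For step 1, keep a counter for each query $F$ and atom $A$. It counts the remaining entries that involve $A$ and are not decided by $F$, so the nonzero counters give $U_K(F)$. By Lemma 1, the counters take $O(dm^2)$ time to initialize, and $O(dm)$ per round to read and update. □

*Example 1* With two blocks and five locations, let $F_1=\exists y\,\mathsf{Connected}(\mathsf l_1,y)$, $F_2=\exists x\,\mathsf{At}(x,\mathsf l_2)$ and $F_3=F_1\wedge F_2$ have weights $w_1,w_2,w_3$. The query $F_3$ decides both others and is removed first. Next comes $F_1$, for which $U$ consists of the two atoms of $F_2$, and then $F_2$. We obtain

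$$2^{-d}\|K\|=1+(w_3-1)\tfrac{93}{128}w_1w_2+(w_1-1)\tfrac{31}{32}\big(\tfrac14+\tfrac34w_2\big)+(w_2-1)\tfrac34.$$

EG-L2R stores one entry per mistake, so Theorems 1 and 2 complete the proof of the main result.

**Corollary 1** *For fixed $k$, EG-L2R is an efficient mistake-bound L2R algorithm for every environment $\mathcal P$ and every language of cluster-width at most $k$. It makes at most $\frac{\ln2}{2\gamma}(d-H(\mathcal P))$ mistakes, and answers a query of size $n$ in $O(dn+2^kd^3/\gamma^2)$ time.*

### 5.3 Cluster Languages

A *cluster language* is a language without obstructions. This includes the *hitting languages*, in which any two queries match or clash. For these classes, Theorems 3 and 4 of Koriche (2008) give a time $O(dmn^2)$, which is linear in $m$. This refinement also needs no trees.

**Proposition 1** *On a cluster language, after at most $m$ mistakes, EG-L2R can process a query of size $n$ in $O(dn+dm)$ time.*

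*Proof* Queries without a common atom can be made true or false independently, so they neither match nor clash. Hence connected queries overlap. The stored queries that overlap the new query $Q$ therefore form a whole component $K$ of $KB$, possibly empty. The other entries share no atom with $K$ or $Q$, so $\mathbf{Pr}_{KB}(Q)=\mathbf{Pr}_K(Q)$.

For each component, maintain an expansion $W_K=1+\sum_jc_j\phi_{F_j}$ over its queries. Each product $\phi_Q\phi_{F_j}$ equals $0$, $\phi_Q$ or $\phi_{F_j}$, and Lemma 1 tells which. This gives an expansion of $\phi_QW_K$ in $O(d(m+1))$ time. Lemma 1(c), with $U=\varnothing$, sums both expansions over all interpretations within the same bound, and the ratio is $\mathbf{Pr}_K(Q)$. If $(Q,w)$ is appended, the new expansion is $W_K+(w-1)\phi_QW_K$. □

### 5.4 Learning by Rote

Koriche's Corollary 3, as stated, asks only for *some* efficient learner. This can be proved without entropy or model counting. The *rote learner* records each query on which it errs, together with the revealed probability. It answers a recorded query with the recorded value, and any other query with $0$.

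**Theorem 3** *Let $\mathcal Q$ have cluster-width at most $k$, and put $T=d^2+d(2k+3)^{k+1}$. The rote learner makes at most $T/\sqrt\gamma$ mistakes. For fixed $k$, it is an efficient mistake-bound L2R algorithm.*

*Proof* We show that an interpretation $I$ satisfies at most $T$ distinct queries, counted by their ground forms. The probabilities of all queries then sum to at most $T$. Each mistake occurs on a different query of probability above $\sqrt\gamma$, which gives the bound. An answer requires only grounding and a lookup among at most $T/\sqrt\gamma$ records.

Let $\mathcal B$ be a cover of size at most $k$. A query with at most one atom outside $\mathcal B$ lies within one of at most $d$ sets $\mathcal B\cup\{A\}$. It is specified by omitting each atom of that set, or giving it a sign and one of $k+1$ clause labels. So there are at most $d(2k+3)^{k+1}$ such queries.

No two of the other queries form an obstruction, since this would make two atoms outside $\mathcal B$ adjacent. Those that are true in $I$ and lie in one connected component of $\mathcal Q$ therefore form a chain under entailment. Put

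$$\rho(F)=\sum_{C\in F}(d+1-|C|).$$

If $F\models G$, then by Lemma 1(a) the clauses of $G$, being disjoint, contain distinct clauses of $F$. Thus $\rho(F)>\rho(G)$ unless $F=G$. In a component with $d'$ atoms we have $1\le\rho\le dd'$, so the chain has at most $dd'$ members. Summing over components gives at most $d^2$. □

## 6 Related Work

### 6.1 Learning to Reason

The closest work is Koriche (2008), to whom the probabilistic framework, the algorithm EG-L2R, the query languages and the main result are due. We know of no later proof of that result. Recent work on relational learning to reason, such as Ge & Juba (2026), treats a different task: proving universal queries from partial observations.

Lemma 1 also repairs a step of the original argument. The proof of Koriche's Proposition 2 tests entailment and clashing on pairs of quantified literals, and these tests are incomplete. Over two constants, $\exists x\,\mathsf R(x)$ clashes with $\neg\mathsf R(\mathsf a)\wedge\neg\mathsf R(\mathsf b)$, yet with neither conjunct alone. The statement of that proposition remains true, by Lemma 1.

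### 6.2 Model Counting

Counting by means of clashing clauses goes back to Iwama (1989), and splitting into components is standard (Bayardo & Pehoushek, 2000). Nishimura et al. (2007) introduced clustering-width, along with the vertex cover and backdoor method that Koriche adapted.

Our argument uses a cover only to show that a good query exists. It relies on the fact that a vertex outside a cover has all its neighbors inside, which is familiar from the high-degree rule of Buss & Goldsmith (1993). The greedy order is analogous to the smallest-last ordering of Matula & Beck (1983). The use of Hall's theorem in Lemma 1(b) is due to Tovey (1984).

### 6.3 Online Learning

We claim no new idea for Theorem 1. Its proof is the relative entropy argument of Kivinen & Warmuth (1997), which Koriche also follows. We write it as a descent on the log loss, as is usual in maximum entropy estimation (Dudík et al., 2007). The bound on the second derivative is the calculation behind Hoeffding's lemma (1963).

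Predicting zero and memorizing corrections is a folklore strategy; see Blanc et al. (2025) for a recent use. What Theorem 3 adds is the count showing that it succeeds on these languages.

## 7 Conclusions

The tractability of languages of bounded cluster-width comes down to the existence of a query that is cheap to remove. This fact yields Koriche's result at full strength, with no vertex cover computation, no simplification of knowledge bases and no compilation into trees.

The evaluation procedure uses the width only through Lemma 2, so it applies whenever the sets $U_K(F)$ stay small during elimination. Theorem 3 suggests a further goal: to find natural languages on which exponentiated gradient learning remains tractable while rote learning fails.

## Appendix

*Proof of Theorem 1* Consider the cross-entropy

$$\Phi(KB)=-\sum_I\mathcal P(I)\ln\frac{W_{KB}(I)}{\|KB\|}.$$

It starts at $d\ln2$. It is never below $H(\mathcal P)\ln2$, because relative entropy is nonnegative. So it suffices to show that each mistake lowers it by more than $2\gamma$.

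Let $\hat y=\mathbf{Pr}_{KB}(Q)$ and $y=\mathbf{Pr}_{\mathcal P}(Q)$. By (1), appending $(Q,e^s)$ changes $\Phi$ by

$$g(s)=\ln(1-\hat y+\hat ye^s)-sy.$$

With $u=\hat ye^s/(1-\hat y+\hat ye^s)$, we have $g'=u-y$ and $g''=u(1-u)\le\frac14$. Since $g(0)=0$ and $g'(0)=\hat y-y$, it follows that $g(s)\le-s(y-\hat y)+s^2/8$. After a mistake the algorithm uses $s=4(y-\hat y)$, and so $g(s)\le-2(y-\hat y)^2<-2\gamma$. □
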